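# Automatic identification of link shapes in single index models with fewer observations than predictors

Claude

*Autonomous unpublished manuscript*

**Keywords:** Crossing number; High-dimensional regression; Minimax lower bound; Shape identification; Single index model

## Abstract

With one predictor, basic shape features of a regression curve can be identified together with the curve at no cost in the convergence rate. We show that identification has a polynomial cost in the single index model with $d$ Gaussian predictors, and we determine its order. We assume a known predictor covariance, a known error distribution with finite variance, a Lipschitz link whose average slope is bounded below by a small positive constant, and a fixed small accuracy. For a link with $k$ monotone pieces, estimation takes order $d^{(k-1)/k}$ observations when the directions of the pieces are given. Testing this shape takes order $d^{k/(k+1)}$. For $k\ge2$, so does estimation when only $k$ is given. Thus monotone, unimodal and wave shapes can be tested with order $d^{1/2}$, $d^{2/3}$ and $d^{3/4}$ observations and no fewer, although the index cannot be estimated from $o(d)$ observations. A single procedure, which does not know $k$, estimates the link and recovers the sign pattern of its first derivative once $n/d^{k/(k+1)}\to\infty$. It also recovers the sign pattern of the second derivative when that pattern is finite. The lower bounds hold even without noise.

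## 1. Introduction

Scientists often need the shape of a curve more than its values. Gao et al. (2020) sorted the frequency contours of mouse vocalizations into classes such as upward, chevron and wave, which are defined by the sign changes of the derivative. Their penalized spline estimator detects whether each of the first two derivatives keeps one sign, and it converges at the optimal rate. In their simulations it does about as well as an oracle that is told the shape. They named the single index model as a way to carry the idea to many predictors.

This raises two questions. How many observations are needed to identify the shape of the link when the dimension $d$ is large? Can a method that must find the shape still match the oracle? The natural approach is to estimate the index and then apply a univariate method, such as that of Gao et al. (2020) or the tests of Ghosal et al. (2000) and Dümbgen and Spokoiny (2001). Without sparsity, the first step needs a sample size $n$ of order at least $d$.

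Work on monotone single index models takes the shape as given (Balabdaoui et al., 2019). Closest to our setting, Sawaya et al. (2024) estimate a monotone link by deconvolution when $n$ is proportional to $d$. Some scalar quantities are accessible from smaller samples. Order $d^{1/2}$ observations suffice to estimate the signal strength of a linear model (Dicker, 2014; Verzelen and Gassiat, 2018; Kong and Valiant, 2018). Up to logarithmic factors, the same number is necessary and sufficient to test whether binary labels come from a halfspace (Balcan et al., 2012). Exponents between $1/2$ and $1$ appear in Kong and Valiant (2018), where they are caused by an unknown covariance. De et al. (2019) study the structure of low-dimensional functions when the design points can be chosen freely. To our knowledge, the sample size needed to identify the shape of a link from a random sample has not been determined.

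We answer both questions for Gaussian predictors with known covariance, a known error law, and Lipschitz links with average slope bounded away from zero. The governing quantity is the *crossing number* $k$, the largest number of times that the link crosses a horizontal line.

First, one procedure finds $k$, estimates the link and identifies its finite sign patterns as soon as $n/d^{k/(k+1)}\to\infty$ (Theorem 1).

Second, we find the order in $d$ of the sample size needed to distinguish any two given links (Theorem 2). The lower bound compares two mixtures that, for $k\ge2$, are both far from pure noise. The usual second moment calculation against a null model is then uninformative, and we prove a tensorization inequality instead.

Third, at fixed small accuracy, $d^{k/(k+1)}$ is the exact order for testing any shape class with crossing number $k$ that contains a regular member. For $k$ monotone pieces, an oracle that knows their directions needs only order $d^{(k-1)/k}$ observations to estimate the link. For $k\ge2$, withholding the direction of the first piece raises this to $d^{k/(k+1)}$. The lower bounds for these particular classes require the bound on the average slope to be small (Theorem 3).

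Several ingredients are classical. The pilot direction is that of Brillinger (1982), and its calibration is close to Dicker (2014). Hermite moments of the index given the response also define the generative exponent of Damian et al. (2024). A set with $k$ boundary points is determined by its moments up to order $k$, by Markov's moment problem (Krein and Nudelman, 1977). Choosing the simplest function that fits the data follows Donoho (1988) and Davies and Kovac (2001). A known increasing link is determined by the law of the response alone, as in uncoupled isotonic regression (Rigollet and Weed, 2019). Bounding a conditional expectation by a representative in a larger probability space is related to the method of Sohn and Wein (2025).

Section 2 describes the method, and Section 3 states the theory. Section 4 works out the shape classes of the vocalization study, and Section 5 discusses the limitations. Appendix A contains the proofs.

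## 2. Moment matching for shape identification

### 2.1. The proposed method

Consider the model
$$Y_i=f(\theta^TX_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where $X_i\sim N(0,I_d)$ and $\theta$ is an unknown unit vector. Any known covariance can be reduced to the identity. Let $Z$ have the standard normal law $\gamma$, and put $\|f\|=E|f(Z)|$ and $b(f)=E\{Zf(Z)\}$. For a Lipschitz link, $b(f)=Ef'(Z)$ is the average slope. Given constants $L,\mu>0$, let
$$\mathcal F=\{f:\ f\text{ is }L\text{-Lipschitz on }\mathbb R,\ |f(0)|\le L,\ b(f)\ge\mu\}.$$
The positive average slope also removes the ambiguity between $(f,\theta)$ and $(f(-\,\cdot),-\theta)$.

We describe shapes in three related ways.

- The crossing number $c(f)$ is the supremum over $y$ of the number of strict sign changes of $f-y$.
- For an alternating word $w=(w_1,\dots,w_k)$ of signs, $\mathcal C_w$ is the set of $f\in\mathcal F$ for which there are $-\infty=a_0\le\dots\le a_k=\infty$ such that $w_rf$ is nondecreasing on $(a_{r-1},a_r)$ for each $r$. Its members have $c(f)\le k$.
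- For $q=1,2$, $S_q(f)$ is the set of alternating words that occur as the strict signs of $q$th differences of $f$ over successive nonoverlapping intervals. For smooth $f$, it records the sign pattern of $f^{(q)}$. A chevron has $S_1(f)=\{+,-,+-\}$.

We say that $f$ and $g$ *agree to order $k$*, written $f\sim_kg$, if
$$E[P(Z)1\{f(Z)>y\}]=E[P(Z)1\{g(Z)>y\}]\tag{2}$$
for every $y$ and every polynomial $P$ of degree at most $k$. The method rests on two facts. The moments in (2) can be estimated with $n\ll d$, and they determine $f$ when $c(f)\le k$.

Let $h_l$ be the orthonormal Hermite polynomials, let $\chi$ be the characteristic function of the errors, and put
$$M_l^f(t)=E\{h_l(Z)e^{itf(Z)}\}.$$
Split the sample into two parts of size $m=\lfloor n/2\rfloor$. Let $V$ and $V'$ be the averages of $Y_iX_i$ over the first and second parts. Define
$$v=\frac V{|V|},\qquad \hat\rho=\frac{\max(V^TV',\mu^2)^{1/2}}{|V|},\qquad \hat M_l(t)=\frac1{m\hat\rho^{\,l}}\sum_{j\in\text{second part}}h_l(v^TX_j)e^{itY_j}.$$
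If $V=0$, set $\hat\rho=1$ and take any unit vector $v$. When $n\ll d$, the correlation $v^T\theta$ is only of order $(n/d)^{1/2}$, and the factor $\hat\rho^{-l}$ corrects the resulting attenuation. The effective sample size at order $k$ is
$$N_k=n\min(1,n/d)^k.$$

With $\|F\|_*^2=\int|F(t)|^2\{\pi(1+t^2)\}^{-1}dt$, put
$$\hat D_k(g)=\max_{0\le l\le k}\|\hat M_l-\chi M_l^g\|_*,\qquad A_k=\{g\in\mathcal F:\ c(g)\le k,\ \hat D_k(g)\le N_k^{-1/4}\}.$$
Let $\hat k$ be the first $k\ge1$ for which $A_k$ is nonempty. The estimator $\hat f$ is a member of $A_{\hat k}$ that minimizes the cardinality $|S_1(g)|$ and, subject to that, $|S_2(g)|$. Our results hold for every choice of minimizer. If all $A_k$ are empty, set $\hat k=\infty$ and choose $\hat f$ arbitrarily.

### 2.2. Computational details

The predictors enter only through $V$, $V'$ and the projections $v^TX_j$, which take $O(nd)$ operations. If $F$ is the Fourier transform of a signed measure $Q$, then $\|F\|_*^2=\iint e^{-|y-y'|}dQ(y)\,dQ(y')$. Hence $\hat D_k$ is a univariate kernel distance.

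At fixed accuracy, the procedures that attain the bounds of Theorem 3 minimize $\hat D_k$ over a finite set of links that depends on neither $n$ nor $d$. We do not claim that the exact minimization defining $\hat f$ is efficient.

## 3. Asymptotic properties

We write $a\asymp b$ if $a/b$ stays between positive constants that do not depend on $d$. The following conditions are used.

- **C1.** The $X_i$ are independent $N(0,I_d)$ vectors, and $\theta$ is an arbitrary unit vector.
- **C2.** The link belongs to $\mathcal F$, where $L$ and $\mu$ are known.
- **C3.** The errors are independent of the $X_i$ and of each other. They have a common known law with mean zero and finite variance, which may be zero.

**Theorem 1.** *Assume C1–C3. Let $f$ be fixed with $c(f)=k<\infty$, and let $n/d^{k/(k+1)}\to\infty$. The following hold uniformly in $\theta$.*

*(I) $P\{\hat k=k,\ \|\hat f-f\|\le\omega_k(2N_k^{-1/4})\}\to1$, where the modulus $\omega_k$ of Lemma 2 satisfies $\omega_k(u)\to0$ as $u\to0$.*

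*(II) If $S_1(f)$ is finite, then $P\{S_1(\hat f)=S_1(f)\}\to1$. If $S_2(f)$ is also finite, then $P\{S_2(\hat f)=S_2(f)\}\to1$.*

Part (II) covers links with sign changes and with flat stretches. The error bound in (I) is a negative power of $N_k$ when there is no noise, and a negative power of $\log N_k$ for Gaussian errors.

The theorem applies when $n=o(d)$, where nothing useful can be said about the index. Indeed, if $\theta$ is uniform on the sphere and $n<d$, every unit vector estimator satisfies $E(\hat\theta^T\theta)^2\le n/d+1/(d-n)$. This follows from the conditional law of $\theta$ given in Appendix A.1.

Let $\bar P_f$ be the law of the sample when $\theta$ is uniform on the sphere. Below, the *sample size* of a problem is the smallest $n\ge2$ for which some procedure has error probability at most $1/10$, for all links in the problem and all $\theta$.

**Theorem 2.** *Assume C1 and C3.*

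*(I) Let $k\ge1$, and let $f$ and $g$ be any measurable links with $f\sim_{k-1}g$. Then, with $C_k$ depending only on $k$,*
$$\mathrm{TV}(\bar P_f,\bar P_g)^2\le C_k\,n\{(n/d)^k+d^{-k/2}\}.$$

*(II) Let $f\ne g$ belong to $\mathcal F$, and let $k\ge0$ be the first order to which they do not agree. Then $k$ is finite, and the sample size for testing $f$ against $g$ is $\asymp d^{k/(k+1)}$.*

For $\mathcal C\subset\mathcal F$ and $\delta>0$, let $n_{\rm est}(\mathcal C)$ be the sample size for estimating $f\in\mathcal C$ with error less than $\delta$. Let $n_{\rm test}(\mathcal C)$ be the sample size for testing
$$H_0:\ f\in\mathcal C\qquad\text{against}\qquad H_1:\ f\in\mathcal F,\ \inf_{g\in\mathcal C}\|f-g\|\ge\delta.$$
We call $f$ *$k$-regular* if it has the following two properties.

- Its Lipschitz constant is below $L/4$, $|f(0)|<L$, and $b(f)>\mu$.
- It takes a common value at $k$ points, near each of which it is $C^\infty$ with nonzero derivative.

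The next theorem is our main result.

**Theorem 3.** *Assume C1–C3, fix $k\ge1$, and fix a sufficiently small $\delta>0$.*

*(I) If every link in $\mathcal C\subset\mathcal F$ has crossing number at most $k$, and $\mathcal C$ contains a $k$-regular link, then $n_{\rm test}(\mathcal C)\asymp d^{k/(k+1)}$.*

*Now let $w$ be an alternating word of length $k$, with $w=(+)$ if $k=1$. Let $\mu\le\mu_kL$, where $\mu_k>0$ depends only on $k$.*

*(II) We have $n_{\rm est}(\mathcal C_w)\asymp d^{(k-1)/k}$ and $n_{\rm test}(\mathcal C_w)\asymp d^{k/(k+1)}$.*

*(III) If $k\ge2$, then $n_{\rm est}(\mathcal C_w\cup\mathcal C_{-w})\asymp d^{k/(k+1)}$. Moreover, there are $C^\infty$ links $f\in\mathcal C_w$ and $g\in\mathcal C_{-w}$, each with exactly $k$ monotone pieces, for which the sample size for testing $f$ against $g$ is $\asymp d^{k/(k+1)}$.*

*The upper bounds hold for all $\delta>0$ and $\mu>0$.*

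Parts (II) and (III) show that identifying the shape has a polynomial cost relative to the oracle, even when only the direction of the first piece is missing.

The condition of Theorem 1 is also sharp at individual links. Every $k$-regular $f$ has a companion $g\in\mathcal F$ with $g\sim_{k-1}f$ and $c(g)\ge k+2$ (Lemma 5). By Theorem 2, no method is consistent at both links, uniformly in $\theta$, when $n=o(d^{k/(k+1)})$.

**Remark 1.** Suppose that the errors are $N(0,\sigma^2)$ with unknown $\sigma\in[0,\bar\sigma]$, and restrict $\mathcal F$ to links bounded by a known constant. If the method searches over pairs $(g,\sigma)$, then Theorem 1, with a different modulus, and the upper bounds of Theorem 3 remain valid. The argument follows the proof of Lemma 2.

## 4. Sample sizes for the vocalization shape classes

Table 1 applies Theorem 3 to the classes of Gao et al. (2020), including those defined by curvature. The downward class becomes the upward class under our sign convention for $\theta$.

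**Table 1.** Exact orders of the sample size under C1–C3, for fixed small $\delta$ and $\mu$.

| Shape class | Crossing number | Estimation, shape given | Testing the shape |
|---|---|---|---|
| Upward; upward and convex; upward and concave | 1 | $1$ | $d^{1/2}$ |
| Chevron; reverse chevron; convex; concave | 2 | $d^{1/2}$ | $d^{2/3}$ |
| Wave, with given directions | 3 | $d^{2/3}$ | $d^{3/4}$ |
| $k$ pieces, with given directions | $k$ | $d^{(k-1)/k}$ | $d^{k/(k+1)}$ |

To verify the curvature entries, take $\mu<L/13$ and
$$f_a(z)=(L/13)\{z+a(1+z^2)^{1/2}\}.$$
For $a=\pm1$, this link is increasing and $1$-regular. For $a=\pm2$, it is $2$-regular. In each case $f_a''$ has the strict sign of $a$, so Theorem 3(I) gives the testing column.

The convex class lies in $\mathcal C_{(-,+)}$ and the concave class in $\mathcal C_{(+,-)}$. The perturbation in Lemma 5(II) preserves the sign of $f_a''$. The proof of Theorem 3(II) therefore gives the estimation column.

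## 5. Conclusion and discussion

Under C1–C3, the shape of a link can be identified long before the index can be estimated. The crossing number determines the required power of $d$, and this power is the same for every known error law. Knowing the directions of the monotone pieces saves exactly one step in the sequence of exponents $0,\frac12,\frac23,\frac34,\dots$.

The results are sharp in $d$ at fixed accuracy. We have not determined the optimal dependence on $\delta$ or on the error law. The upper bounds use additive errors, Gaussian predictors with known covariance, and a nonzero average slope. The last condition excludes even links. The paper is theoretical, and the numerical performance of the method remains to be studied.

## Appendix A. Proof of Theorems 1–3

### A.1. Notations

The letter $C$ denotes constants that do not depend on $n$ or $d$. We write $f_\#Q$ for the image of a signed measure $Q$ under $f$. Thus $f\sim_kg$ means that $f_\#(P\gamma)=g_\#(P\gamma)$ for all polynomials $P$ of degree at most $k$.

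The set $\mathcal F$ is compact under locally uniform convergence, which on $\mathcal F$ is equivalent to convergence in $\|\cdot\|$. The sets $\mathcal C_w$ and $\{f\in\mathcal F:c(f)\le k\}$ are closed. Put
$$D_k(f,g)=\max_{0\le l\le k}\|\chi(M_l^f-M_l^g)\|_*.$$
This is a continuous pseudometric on $\mathcal F$, and $|\hat D_k(f)-\hat D_k(g)|\le D_k(f,g)\le\hat D_k(f)+\hat D_k(g)$. Since $f$ is Lipschitz, $M_l^f$ is an entire function. Since $\chi$ does not vanish near zero,
$$D_k(f,g)=0\iff f\sim_kg.\tag{A.1}$$

For the lower bounds, let $\theta$ be uniform on the sphere, and put $Z_j=\theta^TX_j$. For $m<d$, let $\Pi$ be the projection onto the span of $X_1,\dots,X_m$. Put $d'=d-m$ and $\varrho=|\Pi\theta|$, so that $\varrho^2\sim\mathrm{Beta}(m/2,d'/2)$. The pairs $(X_j,Z_j)_{j\le m}$ determine $\Pi\theta$. Given these pairs, $\theta-\Pi\theta$ is uniform on the sphere of radius $(1-\varrho^2)^{1/2}$ in the orthogonal complement.

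Let $X$ be a further $N(0,I_d)$ vector. The conditional law $\pi_m$ of $\theta^TX$, given $X$ and these pairs, is the law of
$$a+s\sqrt{d'}\,U,\qquad a=(\Pi\theta)^TX,\qquad s^2=(1-\varrho^2)|X-\Pi X|^2/d',\tag{A.2}$$
where $a$ and $s$ are held fixed and $U$ is one coordinate of a uniform unit vector in $\mathbb R^{d'}$.

For probability measures with densities $q_0$ and $q_1$, let $\Delta(q_0,q_1)=\int(q_1-q_0)^2/(q_0+q_1)$, which is at most $2$. Define
$$\Delta_m(f,g)=E\,\Delta(f_\#\pi_m,\,g_\#\pi_m).$$

### A.2. Some useful lemmas

Lemmas 1 and 2 give the upper bounds. Lemma 3 bounds the information in one observation when the indices of the others are revealed. Lemma 4 transfers this bound to the whole sample. Lemma 5 constructs links that agree to a given order. The proofs are in Appendix A.6.

**Lemma 1.** *Assume C1–C3. For each $k\ge0$ and $\alpha>0$, there is a constant $C$, independent of $f$ and $\theta$, such that $P\{\hat D_k(f)\le CN_k^{-1/2}\}\ge1-\alpha$ whenever $N_k\ge C$.*

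**Lemma 2.** *For each $k\ge0$, there is a nondecreasing function $\omega_k$ with $\omega_k(0+)=0$ such that $\|f-g\|\le\omega_k\{D_k(f,g)\}$ in both of the following cases:*

*(i) $f,g\in\mathcal F$ and $c(f)\le k$;*

*(ii) $f,g\in\mathcal C_w$, where $w$ has length $k+1$.*

*If $\chi$ has no zeros and $\chi_T=\min_{|t|\le T}|\chi(t)|$, one may take*
$$\omega_k(u)=C\inf_{T\ge1}\big(T^{-1}+T^2u^2\chi_T^{-2}\big)^{1/(4k+4)}.$$

**Lemma 3.** *If $f\sim_{k-1}g$ and $1\le m\le d/2$, then $\Delta_m(f,g)\le C_k\{(m/d)^k+d^{-k/2}\}$.*

**Lemma 4.** *For all measurable links $f,g$ and all $n\le d/4$, we have $\mathrm{TV}(\bar P_f,\bar P_g)^2\le48\,n\,\Delta_{2n}(f,g)$.*

**Lemma 5.** *(I) If $f$ is $k$-regular, there is $g\in\mathcal F$ with $g\sim_{k-1}f$ and $c(g)\ge k+2$.*

*(II) If $f$ is $k$-regular and $k\ge2$, there is $g\in\mathcal F$ with $g\ne f$ and $g\sim_{k-2}f$. The difference $g-f$ can be taken smooth, supported in any given neighborhood of the $k$ points, and arbitrarily small in $C^2$.*

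*(III) Let $w$ be alternating of length $k\ge2$, and let $\mu\le\mu_kL$. There are distinct $C^\infty$, $k$-regular links $f\in\mathcal C_w$ and $g\in\mathcal C_{-w}$ with $f\sim_{k-1}g$.*

### A.3. Proof of Theorem 1

We have $N_j\ge N_k\to\infty$ for $j\le k$. By Lemma 1, the event
$$\{\hat D_j(f)\le N_j^{-1/4}\text{ for all }1\le j\le k\}$$
has probability tending to one, uniformly in $\theta$. We work on this event. In particular, $f\in A_k$.

**(I)** Let $j\le k$ and $g\in A_j$. Then $D_j(g,f)\le2N_j^{-1/4}$ and $c(g)\le j$. Lemma 2(i) gives
$$\|g-f\|\le\omega_j(2N_j^{-1/4})\to0.$$
For $j<k$, the link $f$ has positive distance from the closed set $\{c\le j\}$. Hence $A_j$ is empty for large $n$. Therefore $\hat k=k$, and the displayed bound with $j=k$ applies to $\hat f$.

**(II)** Each word in $S_q(f)$ is witnessed by finitely many strict inequalities between values of $f$. If $S_q(f)$ is finite, it follows that $S_q(g)\supset S_q(f)$ for all $g$ in a neighborhood of $f$ in $\mathcal F$. By (I), $\hat f$ lies in this neighborhood for large $n$.

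Since $f\in A_k$, minimality gives $|S_1(\hat f)|\le|S_1(f)|$. Hence $S_1(\hat f)=S_1(f)$. The link $f$ is then also a competitor in the second minimization, and the same argument applies to $S_2$. ∎

### A.4. Proof of Theorem 2

**(I)** For $n>d/4$, the bound is trivial if $C_k\ge4^k$. Otherwise it follows from Lemmas 3 and 4.

**(II)** If $f$ and $g$ agreed to all orders, they would have the same Hermite coefficients and would be equal. Hence $k$ is finite, and $D_k(f,g)>0$ by (A.1).

If $n\ge Cd^{k/(k+1)}$ with $C\ge1$, then $N_k\ge C$. By Lemma 1, for large $C$ the test that chooses the link with the smaller $\hat D_k$ has error probability at most $1/10$.

The lower bound is trivial for $k=0$. Let $k\ge1$ and $n\le c_0d^{k/(k+1)}$. Since $k/(k+1)\le k/2$, the bound in (I) is at most $C_k(c_0^{k+1}+c_0)$. For small $c_0$, this gives $\mathrm{TV}(\bar P_f,\bar P_g)\le1/2$. The two worst-case error probabilities of any test then sum to at least $1/2$. ∎

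### A.5. Proof of Theorem 3

**Upper bounds.** Choose $u>0$ with $\omega_k(3u)<\delta$. Choose a finite subset of $\mathcal C$ that is $u$-dense for $D_k$, and let $\hat g$ minimize $\hat D_k$ over it. If $n\ge Cd^{k/(k+1)}$ with $C$ large, Lemma 1 gives $\hat D_k(f)\le u$ with probability at least $9/10$. On this event, two implications hold.

- If $f\in\mathcal C$, then $\hat D_k(\hat g)\le2u$.
- For any $f\in\mathcal F$, if $\hat D_k(\hat g)\le2u$, then $D_k(\hat g,f)\le3u$. When $c(\hat g)\le k$, Lemma 2(i) gives $\|\hat g-f\|<\delta$.

Suppose that all links in $\mathcal C$ have crossing number at most $k$. Then the test that accepts when $\hat D_k(\hat g)\le2u$ is correct on this event, and $\hat g$ estimates every $f\in\mathcal C$ with error less than $\delta$.

For estimation over $\mathcal C\subset\mathcal C_w$, repeat the argument at order $k-1$, using Lemma 2(ii). This needs only $n\ge Cd^{(k-1)/k}$.

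**Lower bounds.** For (I), take the $k$-regular link $f\in\mathcal C$ and its companion $g$ from Lemma 5(I). The link $g$ has positive distance from the closed set $\{c\le k\}\supset\mathcal C$. It therefore belongs to $H_1$ for small $\delta$. Since $g\sim_{k-1}f$, Theorem 2 gives the bound.

For (II), the class $\mathcal C_w$ contains a $k$-regular link $f$. For $k\ge2$, this is Lemma 5(III). For $k=1$, take $f(z)=Lz/5$ and $\mu_1=1/6$. The testing bound now follows from (I).

The estimation bound is trivial for $k=1$. For $k\ge2$, Lemma 5(II) gives $g\ne f$ with $g\sim_{k-2}f$. A sufficiently small perturbation preserves the sign of the derivative, so $g\in\mathcal C_w$. If $\delta\le\|f-g\|/2$, an estimator yields a test of $f$ against $g$. By Theorem 2, it needs at least order $d^{(k-1)/k}$ observations.

For (III), take the pair in Lemma 5(III). These links agree to order $k-1$. They do not agree to order $k$, by Lemma 2(i) and (A.1). Theorem 2(II) gives the testing statement, and the estimation bound follows as before. ∎

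### A.6. Proof of Lemmas 1–5

**Proof of Lemma 1.** The term $l=0$ does not involve $v$ or $\hat\rho$, and Chebyshev's inequality gives the result for $k=0$. Let $k\ge1$, and put $b=b(f)\in[\mu,L]$ and $\lambda=\min(1,n/d)$.

Write $V=b_1\theta+W$ and $V'=b_2\theta+W'$, with $W$ and $W'$ orthogonal to $\theta$. The variables $b_1$ and $b_2$ have mean $b$ and variance $O(1/n)$. The vectors $W$ and $W'$ are independent and centered, with covariance $m^{-1}E(Y_1^2)(I-\theta\theta^T)$. Hence $E|W|^2\le Cd/n$ and $E(W^TW')^2\le Cd/n^2$.

Since $N_1^{-1}=\max(1/n,d/n^2)$, with probability at least $1-\alpha/2$ we have
$$|b_1-b|+|b_2-b|+|W^TW'|\le CN_1^{-1/2},\qquad|V|^2\le C/\lambda.$$
Let $\rho=v^T\theta=b_1/|V|$. For large $N_1$, these bounds give
$$\rho\ge\lambda^{1/2}/C,\qquad\frac{\hat\rho}{\rho}=\frac{\max(b_1b_2+W^TW',\mu^2)^{1/2}}{b_1}=1+O(N_1^{-1/2}).$$

Condition on the first part of the sample. For $j$ in the second part, $v^TX_j$ and $\theta^TX_j$ are jointly standard normal with correlation $\rho$. Mehler's formula gives
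$$E\{h_l(v^TX_j)e^{itY_j}\}=\rho^l\chi(t)M_l^f(t),$$
and each summand has second moment one. Thus, with probability at least $1-\alpha/2$, we have $\|\hat\rho^{\,l}\hat M_l-\rho^l\chi M_l^f\|_*\le Cn^{-1/2}$ for all $l\le k$.

On both events, using $|M_l^f|\le1$,
$$\|\hat M_l-\chi M_l^f\|_*\le C\hat\rho^{-l}n^{-1/2}+|(\rho/\hat\rho)^l-1|\le CN_l^{-1/2}\le CN_k^{-1/2}.\qquad∎$$

**Proof of Lemma 2.** Put $e_y=1\{f>y\}-1\{g>y\}$. We first show that, for almost every $y$, there is a polynomial $P_y$ of degree at most $k$ with
$$EP_y(Z)^2=1,\qquad P_ye_y\ge0\quad\gamma\text{-almost everywhere}.\tag{A.3}$$

In case (i), $\gamma(f=y)=0$ for all but countably many $y$. Choose a nonzero $P_y$ with $P_y(f-y)\ge0$, by placing one zero at each sign change of $f-y$. Since $e_y\ge0$ where $f>y$ and $e_y\le0$ where $f<y$, (A.3) holds after normalization.

In case (ii), each of the $k+1$ monotone pieces contributes one cut point, possibly infinite or repeated. Apart from finitely many points, $1\{f(z)>y\}$ is determined by the parity of the number $n_f(z)$ of cut points below $z$. The same rule gives $1\{g(z)>y\}$ from $n_g(z)$.

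Suppose that $e_y$ took alternating nonzero values at points $z_0<\dots<z_{k+1}$ outside this finite set. Both counts would change parity at every step. They are nondecreasing with values in $\{0,\dots,k+1\}$, so $n_f(z_r)=n_g(z_r)=r$. This contradicts $e_y(z_r)\ne0$. Hence $e_y$ has at most $k$ sign changes, and (A.3) follows.

If $f\sim_kg$, then (A.3) gives $E|P_y(Z)e_y(Z)|=0$ for almost every $y$. Therefore $\|f-g\|=\int E|e_y(Z)|\,dy=0$. The pairs in (i) and (ii) form a compact set, so (A.1) and the continuity of $D_k$ give the modulus $\omega_k$.

For the explicit bound, put $p(y)=E|e_y(Z)|$ and $H_l(y)=E\{h_l(Z)e_y(Z)\}$. For $k\ge1$, a polynomial of degree at most $k$ with unit second moment satisfies $\gamma(|P|\le u)\le C_ku^{1/k}$ (Carbery and Wright, 2001). With (A.3) and the Cauchy–Schwarz inequality, this gives
$$p(y)^{k+1}\le CE|P_y(Z)e_y(Z)|\le C\Big\{\sum_{l\le k}H_l(y)^2\Big\}^{1/2}.$$
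For $k=0$, this inequality is immediate.

Also $p(y)\le2P\{L(1+|Z|)\ge|y|\}$. Hölder's inequality, applied to $p^{1/2}\cdot p^{1/2}$, yields
$$\|f-g\|=\int p\le C\Big(\int p^{2k+2}\Big)^{1/(4k+4)}\le C\Big(\sum_{l\le k}\int H_l^2\Big)^{1/(4k+4)}.$$
The Fourier transform of $H_l$ is $(M_l^f-M_l^g)/(it)$, whose modulus is at most $C\min(1,1/|t|)$. Splitting Plancherel's integral at $|t|=1/T$ and $|t|=T$ gives
$$\int H_l^2\le C\{T^{-1}+T^2D_k(f,g)^2\chi_T^{-2}\}.\qquad∎$$

For Remark 1, Lemma 1 holds uniformly in $\sigma\le\bar\sigma$. If two pairs $(f,\sigma)$ and $(g,\sigma')$ are at distance zero, the term $l=0$ shows that they give the same law of $Y$. If $\sigma\ne\sigma'$, one of the bounded variables $f(Z)$ and $g(Z)$ would have a nondegenerate Gaussian convolution factor, which is impossible. Hence $\sigma=\sigma'$ and $f\sim_kg$. The compactness argument above then applies to pairs.

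**Proof of Lemma 3.** Constants in this proof depend only on $k$. With the notation of (A.2), put
$$\tau^2=a^2+|s^2-1|+d'^{-1/2}.$$
Given $\theta$ and $X_1,\dots,X_m$, we have $a\sim N(0,\varrho^2)$, and $|X-\Pi X|^2$ is chi-squared with $d'\ge d/2$ degrees of freedom. Since $E\varrho^{2k}\le C(m/d)^k$, it follows that
$$E\tau^{2k}\le C\{(m/d)^k+d^{-k/2}\}.$$
It suffices to prove $\Delta(f_\#\pi,g_\#\pi)\le C\tau^{2k}$ for $\pi=\pi_m$. Since $\Delta\le2$, we may assume $\tau\le1/4$.

On the interior of its support, $\pi$ has density $\psi=c_0e^h$ with respect to $\gamma$, where $c_0>0$ and
$$h(z)=\frac{d'-3}2\log(1-\zeta)+\frac{z^2}2,\qquad\zeta=\frac{(z-a)^2}{d's^2}.$$
For complex $|z|\le1/\tau$, we have $|z-a|\le2/\tau$, $s^2\ge1/2$ and $1/d'\le\tau^4$. Thus $|\zeta|\le8/(\tau^2d')\le1/2$ and $d'|\zeta|^2\le64$. Expanding the logarithm gives
$$h(z)=az-\frac{a^2}2+\Big(1-\frac{1-3/d'}{s^2}\Big)\frac{(z-a)^2}2+O(1)=O(1).$$
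So $\psi$ is holomorphic on this disc, and $c_0/C\le|\psi|\le Cc_0$ there. Since $\pi([-1,1])\le1$, we also have $c_0\le C$.

Let $P$ be the Taylor polynomial of $\psi$ at zero of degree $k-1$. By Cauchy's estimates, its coefficients are bounded by $C$, and
$$|\psi(z)-P(z)|\le Cc_0(\tau|z|)^k\qquad\text{for }|z|\le1/(2\tau).$$
Write $\pi-P\gamma=r_1+r_2$, where $r_1$ is the restriction to $|z|\le1/(2\tau)$. The last display and Markov's inequality give
$$\int\Big(\frac{dr_1}{d\pi}\Big)^2d\pi\le C\tau^{2k},\qquad|r_2|(\mathbb R)\le(2\tau)^{2k}\int z^{2k}\,(d\pi+|P|\,d\gamma)\le C\tau^{2k}.\tag{A.4}$$
Here the moments of $\pi$ are bounded because $|a|\le1$, $s\le2$, and $\sqrt{d'}\,U$ has bounded moments.

Let $q_0=f_\#\pi$, $q_1=g_\#\pi$ and $t_j=g_\#r_j-f_\#r_j$, all written as densities with respect to a common measure. Since $f_\#(P\gamma)=g_\#(P\gamma)$, we have $q_1-q_0=t_1+t_2$. Considering the cases $|t_2|\le|t_1|$ and $|t_2|>|t_1|$, and using $|q_1-q_0|\le q_0+q_1$, we obtain
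$$\frac{(q_1-q_0)^2}{q_0+q_1}\le\frac{4t_1^2}{q_0+q_1}+2|t_2|.$$
By Jensen's inequality, both $\int(f_\#r_1)^2/q_0$ and $\int(g_\#r_1)^2/q_1$ are at most $\int(dr_1/d\pi)^2d\pi$. Therefore
$$\Delta(q_0,q_1)\le16\int(dr_1/d\pi)^2d\pi+4|r_2|(\mathbb R),$$
and (A.4) completes the proof. ∎

**Proof of Lemma 4.** Adding independent errors cannot increase total variation, so assume that there is no noise. For $t\in(0,1)$, let $B_i$ be independent Bernoulli$(t)$ variables, independent of $\theta$ and the predictors. Set $Y_i=f(Z_i)$ if $B_i=0$, and $Y_i=g(Z_i)$ if $B_i=1$. Put
$$\xi_i=\frac{B_i-t}{t(1-t)}.$$

For a set $S$ of indices with $i\notin S$, define
$$u_{i,S}=E\{\xi_i\mid X_i,Y_i,(X_l,Z_l)_{l\in S}\},\qquad e_{|S|}=Eu_{i,S}^2.$$
The sequence $e_m$ is nondecreasing. By Bayes' formula, $u_{i,S}$ is the value at $Y_i$ of
$$\frac{q_1-q_0}{(1-t)q_0+tq_1},\qquad q_0=f_\#\pi_{|S|},\quad q_1=g_\#\pi_{|S|},$$
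where $\pi_{|S|}$ is formed from $X_i$ and the pairs in $S$. Hence
$$e_m\le\Delta_m(f,g)/\min(t,1-t).\tag{A.5}$$

We also need the stronger centering
$$E\{u_{i,S}\mid\theta,(X_l)_{l\in S}\}=0.\tag{A.6}$$
By (A.2), $u_{i,S}$ is a function of $(a,s,Y_i)$. By rotation invariance of $X_i$, the conditional law of this triple given $\theta$ and $(X_l)_{l\in S}$ depends only on $\varrho$. The left side of (A.6) is thus a function of $(X_l,Z_l)_{l\in S}$. It therefore equals $E\{u_{i,S}\mid(X_l,Z_l)_{l\in S}\}=E\xi_i=0$.

The increments $e_{N-1}-e_{N-2}$, for $n<N\le2n$, sum to at most $e_{2n}$. Choose such an $N$ with $e_{N-1}-e_{N-2}\le e_{2n}/n$. We work with $N$ observations, and let $u_i=u_{i,\{1,\dots,N\}\setminus\{i\}}$. The other Bernoulli variables are independent of $\xi_i$ and of the conditioning variables jointly. Hence
$$u_i=E(\xi_i\mid\mathcal G_i),\qquad\mathcal G_i=\sigma\{X_i,Y_i,(X_l,Z_l,B_l)_{l\ne i}\}.$$

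Let $\varphi\in[0,1]$ be a function of the first $n$ observations. It is $\mathcal G_i$-measurable for every $i$, so
$$\frac d{dt}E_t\varphi=E\Big(\varphi\sum_{i\le N}\xi_i\Big)=E\Big(\varphi\sum_{i\le N}u_i\Big).\tag{A.7}$$

We now bound the correlations of the $u_i$. Fix $i\ne j$, let $S=\{1,\dots,N\}\setminus\{i,j\}$, and put $u_i'=u_{i,S}$ and $u_j'=u_{j,S}$.

The variable $u_j'$ is $\mathcal G_i$-measurable and independent of $B_i$. Thus $E(u_iu_j')=E(\xi_iu_j')=0$, and likewise $E(u_i'u_j)=0$. Given $\theta$ and $(X_l)_{l\in S}$, the variables $u_i'$ and $u_j'$ are independent. They are conditionally centered by (A.6), so $E(u_i'u_j')=0$. Therefore
$$E(u_iu_j)=E\{(u_i-u_i')(u_j-u_j')\}\le e_{N-1}-e_{N-2}\le e_{2n}/n.$$
The first inequality uses Cauchy–Schwarz and the fact that $u_i'$ is a conditional expectation of $u_i$. It follows that
$$E\Big(\sum_{i\le N}u_i\Big)^2\le Ne_{2n}+N^2e_{2n}/n\le6ne_{2n}.$$

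Combining this with (A.5) and (A.7), and integrating over $t$, gives
$$|E_1\varphi-E_0\varphi|\le\{6n\Delta_{2n}(f,g)\}^{1/2}\int_0^1\min(t,1-t)^{-1/2}dt=\{48n\Delta_{2n}(f,g)\}^{1/2}.\qquad∎$$

**Proof of Lemma 5.** Put
$$\mathbf p(z)=(1,z,\dots,z^{k-1})^T,\qquad\Psi(x)=\int_{-\infty}^x\mathbf p\,d\gamma,\qquad m_f(y)=\int_{\{f>y\}}\mathbf p\,d\gamma.$$
Then $f\sim_{k-1}g$ if and only if $m_f=m_g$.

For (I) and (II), let $z_1<\dots<z_k$ be the points in the definition of regularity. Let $w_r$ be the sign of $f'(z_r)$, and put
$$\Theta(x)=\sum_rw_r\Psi(x_r).$$
At a point with distinct coordinates, the Jacobian of $\Theta$ is a Vandermonde matrix times an invertible diagonal matrix. So $\Theta$ has a smooth inverse on a ball around $\Theta(z_1,\dots,z_k)$.

Choose a short compact interval $J$ around the common value. The link $f$ maps disjoint intervals $I_r$, with $z_r$ in their interiors, diffeomorphically onto $J$. Let $x_r:J\to I_r$ be the inverses. We take $J$ so short that $\Theta\{x(y)\}$ stays in the concentric ball of half the radius.

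Suppose that $\tilde x_r:J\to I_r$ are bi-Lipschitz and equal to $x_r$ near the ends of $J$. Define $\tilde f=\tilde x_r^{-1}$ on $I_r$, and $\tilde f=f$ elsewhere. Then
$$m_{\tilde f}(y)-m_f(y)=\Theta\{x(y)\}-\Theta\{\tilde x(y)\}\quad(y\in J),\tag{A.8}$$
and the difference vanishes outside $J$.

**(I)** Let $K=[z_1,z_1+\eta]\subset I_1$, with $\eta$ small. Let $G:\mathbb R\to\mathbb R$ be the identity outside $K$. On $K$, in the coordinate given by the normal distribution function, let $G$ be the continuous zigzag with slopes $3,-3,3$, each piece covering $K$. Then $G$ preserves $\gamma$, and its Lipschitz constant is $3+O(\eta)$.

Let $R$ be the distribution function of the vector measure $G_\#(\mathbf p\gamma)-\mathbf p\gamma$. Since $G$ preserves $\gamma$,
$$R(x)=\int_K[1\{G(z)\le x\}-1\{z\le x\}]\{\mathbf p(z)-\mathbf p(z_1)\}\,d\gamma(z).$$
Hence $R$ vanishes outside the interior of $K$, has Lipschitz constant $O(\eta)$, and has size $O(\eta^2)$.

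For $g=\tilde f\circ G$, (A.8) becomes
$$m_g(y)-m_f(y)=\Theta\{x(y)\}-\Theta\{\tilde x(y)\}-w_1R\{\tilde x_1(y)\}\quad(y\in J).$$
The difference still vanishes outside $J$. We therefore solve
$$\tilde x(y)=\Theta^{-1}\big[\Theta\{x(y)\}-w_1R\{\tilde x_1(y)\}\big].$$
The first coordinate of the right side is a contraction in $\tilde x_1\in\mathbb R$, with ratio $O(\eta)$. There is thus a unique solution, and it is Lipschitz in $y$, uniformly in small $\eta$.

The equation then shows that $\tilde x-x$ has Lipschitz constant $O(\eta)$. By uniqueness, $\tilde x(y)=x(y)$ unless $x_1(y)$ lies in the interior of $K$. For small $\eta$, the $\tilde x_r$ are therefore admissible, and $g\sim_{k-1}f$.

As $\eta\to0$, $g$ tends to $f$ uniformly, and its Lipschitz constant is at most $3+o(1)$ times that of $f$. Hence $g\in\mathcal F$. For $y$ in the interior of $f(K)$, the function $g-y$ changes sign three times in $K$ and once in each of $I_2,\dots,I_k$. So $c(g)\ge k+2$.

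**(II)** Put $\tilde x_k=x_k+\eta\beta$, where $\beta\ne0$ is smooth and supported in the interior of $J$. Solve the first $k-1$ coordinates of $\Theta(\tilde x)=\Theta(x)$ for $\tilde x_1,\dots,\tilde x_{k-1}$. The relevant Jacobian is again of Vandermonde type, so the implicit function theorem applies. The solution is smooth, equals $x$ where $\beta=0$, and tends to $x$ in $C^2$ as $\eta\to0$. By (A.8), $g=\tilde f$ has the required properties.

**(III)** For $x_1<\dots<x_k$, let $E_w(x)$ be the set whose indicator jumps by $w_r$ at $x_r$ and is constant between these points. Put
$$\Lambda(x)=\int_{E_w(x)}\mathbf p\,d\gamma,\qquad\Lambda_\infty=\int\mathbf p\,d\gamma.$$
As above, $\Lambda$ is a local diffeomorphism. Up to endpoints, $E_{-w}(x)$ is the complement of $E_w(x)$.

Let $Q$ minimize $E|Q(Z)|$ among monic polynomials of degree $k$. The first order condition is $E\{\operatorname{sign}Q(Z)\,\mathbf p(Z)\}=0$. If $Q$ had fewer than $k$ sign changes, a polynomial of degree below $k$ would have the same sign almost everywhere, contradicting this condition. So $Q$ has simple zeros $z^*=(z_1^*,\dots,z_k^*)$, and $\Lambda(z^*)=\Lambda_\infty/2$. These are the classical canonical points of $L^1$ approximation (Hobby and Rice, 1965).

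Near $z^*$, define
$$\Gamma(x)=\Lambda^{-1}\{\Lambda_\infty-\Lambda(x)\}.$$
Then $\Gamma(z^*)=z^*$, and the Jacobian of $\Gamma$ at $z^*$ is $-I$. The sets $E_w(x)$ and $E_{-w}\{\Gamma(x)\}$ have the same moments up to order $k-1$.

The second coordinate $\Lambda_2(x)=\int_{E_w(x)}z\,d\gamma$ vanishes at $z^*$. Since $\Lambda$ is a local diffeomorphism, there are points $x^\circ$ arbitrarily close to $z^*$ with $\Lambda_2(x^\circ)>0$. For $y\in[0,1]$, put
$$x(y)=x^\circ+\eta yw,\qquad\tilde x(y)=\Gamma\{x(y)\}.$$
Take $x^\circ$ close to $z^*$ and then $\eta$ small. Throughout $[0,1]$, we then have $\Lambda_2\{x(y)\}>0$, the derivative $x_r'$ has sign $w_r$, and $\tilde x_r'$ has sign $-w_r$. For each of the two curves, the coordinates have disjoint ranges.

Let $f_0:\mathbb R\to[0,1]$ be the continuous function that equals $x_r^{-1}$ on the range of $x_r$ and is locally constant elsewhere. Define $g_0$ from $\tilde x$ in the same way. For $0\le y<1$, up to endpoints,
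$$\{f_0>y\}=E_w\{x(y)\},\qquad\{g_0>y\}=E_{-w}\{\tilde x(y)\}.$$
Hence $f_0\sim_{k-1}g_0$.

Let $H$ be smooth on $[0,1]$, with $H(0)=0$, $H'>0$ on $(0,1)$, and all derivatives zero at both ends. Then $f=H\circ f_0$ and $g=H\circ g_0$ are $C^\infty$, and they agree to order $k-1$. They have directions $w$ and $-w$, so they are distinct. Moreover,
$$b(g)=b(f)=\int_0^1H'(y)\Lambda_2\{x(y)\}\,dy>0.$$
Multiply $H$ by a small constant times $L$, so that both links are bounded by $L/2$ and have Lipschitz constant below $L/4$. Both are then $k$-regular when $\mu\le\mu_kL$, for some $\mu_k>0$ depending only on $k$. ∎

## References

Balabdaoui, F., Durot, C., Jankowski, H., 2019. Least squares estimation in the monotone single index model. Bernoulli 25, 3276–3310.

Balcan, M.-F., Blais, E., Blum, A., Yang, L., 2012. Active property testing. In: Proc. 53rd IEEE Symposium on Foundations of Computer Science.

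Brillinger, D.R., 1982. A generalized linear model with "Gaussian" regressor variables. In: A Festschrift for Erich L. Lehmann. Wadsworth, pp. 97–114.

Carbery, A., Wright, J., 2001. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett. 8, 233–248.

Damian, A., Pillaud-Vivien, L., Lee, J.D., Bruna, J., 2024. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

Davies, P.L., Kovac, A., 2001. Local extremes, runs, strings and multiresolution. Ann. Statist. 29, 1–65.

De, A., Mossel, E., Neeman, J., 2019. Is your function low-dimensional? In: Conference on Learning Theory. arXiv:1806.10057.

Dicker, L.H., 2014. Variance estimation in high-dimensional linear models. Biometrika 101, 269–284.

Donoho, D.L., 1988. One-sided inference about functionals of a density. Ann. Statist. 16, 1390–1420.

Dümbgen, L., Spokoiny, V.G., 2001. Multiscale testing of qualitative hypotheses. Ann. Statist. 29, 124–152.

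Gao, Z., Tang, Y., Wang, H.J., Wu, G.K., Lin, J., 2020. Automatic identification of curve shapes with applications to ultrasonic vocalization. Comput. Statist. Data Anal. 148, 106956.

Ghosal, S., Sen, A., van der Vaart, A.W., 2000. Testing monotonicity of regression. Ann. Statist. 28, 1054–1082.

Hobby, C.R., Rice, J.R., 1965. A moment problem in $L_1$ approximation. Proc. Amer. Math. Soc. 16, 665–670.

Kong, W., Valiant, G., 2018. Estimating learnability in the sublinear data regime. In: Advances in Neural Information Processing Systems 31. arXiv:1805.01626.

Krein, M.G., Nudelman, A.A., 1977. The Markov Moment Problem and Extremal Problems. American Mathematical Society, Providence.

Rigollet, P., Weed, J., 2019. Uncoupled isotonic regression via minimum Wasserstein deconvolution. Inf. Inference 8, 691–717.

Sawaya, K., Uematsu, Y., Imaizumi, M., 2024. High-dimensional single-index models: Link estimation and marginal inference. arXiv:2404.17812.

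Sohn, Y., Wein, A.S., 2025. Sharp phase transitions in estimation with low-degree polynomials. In: Proc. 57th ACM Symposium on Theory of Computing.

Verzelen, N., Gassiat, E., 2018. Adaptive estimation of high-dimensional signal-to-noise ratios. Bernoulli 24, 3683–3710.
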